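# The Logarithmic Cost of Adaptive Posterior Concentration in Partially Identified Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao and Simoni (2013) give the rate $\sqrt{\log n/n}$ for the posterior of an identified set $\{\theta:\Psi(\theta,\phi)\le0\}$ under a linear error bound. We show that the logarithm or the error bound can be removed, but in general not both. Let $\omega(\delta)$ be the distance by which the true set grows when its inequalities are relaxed by $\delta$. A standard estimator has Hausdorff error at most $\omega(r_n)$, with probability tending to one, whenever $nr_n^2\to\infty$. For each $r_n=o(\sqrt{\log n/n})$ we construct a convex Lipschitz model in which every sequence of priors misses this rate. At some fixed $\phi_0$, along a subsequence, the expected posterior mass within any constant multiple of $\omega(r_n)$ is asymptotically at most one half. Priors depending on $n$ show that both the logarithm and the constant one half are sharp. For polynomial error bounds of unknown exponent, the threshold is $\sqrt{\log n/(n\log\log n)}$. The results assume a regular sampling model and are worst case over any nuisance parameter. The lower bounds require $\dim\phi\ge2$.

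**Key words:** partial identification, concentration rate, adaptation, lower bound, moment inequality models

**JEL code:** C11, C14

## 1 Introduction

In many partially identified models, the data determine a finite-dimensional parameter $\phi$, and economic theory confines the structural parameter to a set $\Theta(\phi)=\{\theta:\Psi(\theta,\phi)\le0\}$. A posterior for $\phi$ then induces a posterior for this set. Theorem 2 of Liao and Simoni (2013; we use the numbering of their ESEM presentation) states that it concentrates at the rate $\sqrt{\log n/n}$ in Hausdorff distance. Their main condition, H3, requires the violation of the inequalities to grow linearly with the distance from the set.

Two improvements suggest themselves. One is to remove the logarithm. The other is to drop H3 and let the rate adapt to the sharpness of the inequalities at the true parameter. The level-set estimator of Chernozhukov, Hong and Tamer (2007) does both, up to a factor that diverges as slowly as one likes. This paper shows that there are models in which no posterior does both, even when the prior is designed for the model and the sample size. The obstruction is already present for a bivariate normal mean.

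Bayesian work on identified sets has mainly concerned consistency and coverage for given classes of priors; see Moon and Schorfheide (2012), Kline and Tamer (2016), Chen, Christensen and Tamer (2018), and Tamer and Walker (2026). The closest lower bounds come from nonparametric statistics.

Hoffmann, Rousseau and Schmidt-Hieber (2015) bound from below, for general priors, the posterior mass outside a shrinking ball. Their bound tends to zero, so it does not exclude concentration. They also ask for a generic construction of adaptive priors, and give sufficient conditions for one. Our bound on the outside mass is one half. It shows that no construction can match every adaptive rate that estimators attain in probability.

Ritov, Bickel, Gamst and Kleijn (2014) argue that, in white noise, any prior performs poorly for some linear functional. There the parameter is infinite-dimensional and the functional is chosen after the prior. Here two dimensions suffice, and the target is fixed before the prior is chosen.

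Finally, the logarithmic cost of adaptation in Lepski (1990) and Brown and Low (1996) concerns expected loss and applies to all estimators. The cost found here arises for convergence in probability, and the level-set estimator does not pay it. We know of no earlier separation of this kind.

Section 2 summarizes the results and Section 3 gives the setting. Sections 4 and 5 state the lower and upper bounds, and Section 6 concludes. The main proofs are in the appendices.

## 2 Highlights of the Results

### Two thresholds

Let $\omega_{\phi_0}(\delta)$ measure the growth of the true set when the inequalities are relaxed by $\delta$. One may ask for the rate $\omega_{\phi_0}(r_n)$. A weaker request is the rate $r_n^\gamma$ whenever $\omega_{\phi_0}(\delta)\le C\delta^\gamma$, with $\gamma$ unknown. Under the assumptions of Section 3, when $\phi$ ranges over a set with nonempty interior in dimension at least two, the conditions on $nr_n^2$ are as follows.

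| Rate | Attained by the estimator | Attained by some priors, in every model | Attained by no priors, in some model |
|---|---|---|---|
| $\omega_{\phi_0}(r_n)$ | $\to\infty$ | $\ge c\log n$ | $o(\log n)$ |
| $r_n^\gamma$ | $\to\infty$ | $\gg\log n/\log\log n$ | $o(\log n/\log\log n)$ |

### Half of the posterior

Below the thresholds, provided $nr_n^2\to\infty$, the largest expected posterior mass that can be guaranteed asymptotically at the estimator's rate is exactly one half.

### Dimension

The lower bound uses a closed loop of parameter values. For a scalar normal mean, the logarithmic cost disappears.

## 3 General Setup

### 3.1 The model

The data $D_n=\{X_i\}_{i=1}^n$ are i.i.d. from $F_{\phi,\eta}$. Here $\phi$ lies in a compact set $\Phi\subset\mathbb R^{d_\phi}$, and $\eta\in\mathcal P$ is a nuisance parameter, which may be infinite-dimensional or absent. The laws have jointly measurable densities with respect to a $\sigma$-finite measure.

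**Assumption 3.1.** There are constants $a>0$ and $b\ge1$ such that:

(i) some estimators $\hat\phi\in\Phi$ satisfy $E_{\phi,\eta}\exp(an\|\hat\phi-\phi\|^2)\le2$ for all $n,\phi,\eta$;

(ii) the Kullback–Leibler divergence satisfies $\mathrm{KL}(F_{\phi,\eta}\|F_{\phi',\eta})\le b\|\phi-\phi'\|^2$ for all $\phi,\phi',\eta$;

(iii) the family $\{F_{\phi,\eta}\}$ is totally bounded in total variation.

**Example 3.1.** Let $\Phi$ be convex. The assumption holds in each of these cases:

- $X\sim N(\phi,I)$.
- $X$ takes three values with probabilities $(\phi_1,\phi_2,1-\phi_1-\phi_2)$ bounded away from zero, as when a binary outcome may be missing.
- $X=\phi+V+Z$, where $Z\sim N(0,I)$ is independent of $V$, and $V$ has an arbitrary mean-zero law $\eta$ on the unit ball.

For (i), project the sample mean or the sample frequencies onto $\Phi$. For (ii), use the chi-square bound in the second case and convexity of KL in the third. For (iii), each family lies in the closed convex hull of an $L^1$-compact set.

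The identified set is $\Theta(\phi)=\{\theta\in\Theta:\Psi_j(\theta,\phi)\le0\text{ for all }j\}$, for finitely many known functions $\Psi_j$.

**Assumption 3.2.** The set $\Theta\subset\mathbb R^d$ is compact, $\Psi$ is continuous, and every $\Theta(\phi)$ is nonempty. For some $K>0$, $|\Psi_j(\theta,\phi)-\Psi_j(\theta,\phi')|\le K\|\phi-\phi'\|$ for all $j,\theta,\phi,\phi'$.

Compactness and the Lipschitz condition are H1 and H2 of Liao and Simoni. Define

$$\omega_\phi(\delta)=\max\Big\{\delta,\ \sup\{d(\theta,\Theta(\phi)):\theta\in\Theta,\ \max_j\Psi_j(\theta,\phi)\le\delta\}\Big\}.$$

We say that $\phi$ has *exponent* $\gamma\in(0,1]$, with constant $C\ge1$, if $\omega_\phi(\delta)\le C\delta^\gamma$ for $0<\delta\le1$. This is a polynomial minorant condition, and H3 corresponds to exponent one. Assumption 3.2 gives

$$d_H(\Theta(\phi),\Theta(\phi'))\le\max\{\omega_\phi(\delta),\omega_{\phi'}(\delta)\},\qquad\delta=K\|\phi-\phi'\|.\tag{3.1}$$

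### 3.2 Priors and concentration rates

A prior $\pi_n$ is any probability measure on $\Phi\times\mathcal P$. It may depend on $n$ and on $\Psi$. A conditional prior for $\theta$ given $\phi$ does not affect the posterior of $\Theta(\phi)$ and is omitted. The posterior $P(\cdot|D_n)$ is given by Bayes' formula, and is set equal to the prior where the marginal density is zero or infinite. Write

$$\mathcal M_n(\phi_0,\varepsilon)=\inf_{\eta\in\mathcal P}E_{\phi_0,\eta}\,P\big(d_H(\Theta(\phi),\Theta(\phi_0))\le\varepsilon\,\big|\,D_n\big).$$

The posterior *concentrates at rate $\varepsilon_n$ at $\phi_0$* if $\lim_{L\to\infty}\liminf_n\mathcal M_n(\phi_0,L\varepsilon_n)=1$. Without a nuisance parameter, this is the usual definition at one fixed data distribution.

### 3.3 The frequentist benchmark

Following Chernozhukov, Hong and Tamer (2007), let $\hat\Theta=\{\theta\in\Theta:\max_j\Psi_j(\theta,\hat\phi)\le r_n/2\}$. If $K\|\hat\phi-\phi_0\|\le r_n/2$, then

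$$\Theta(\phi_0)\subset\hat\Theta\subset\{\theta\in\Theta:\max_j\Psi_j(\theta,\phi_0)\le r_n\}.$$

Hence, under Assumptions 3.1(i) and 3.2, for all $\phi_0$ and $\eta$,

$$d_H(\hat\Theta,\Theta(\phi_0))\le\omega_{\phi_0}(r_n)\quad\text{with probability at least }1-2e^{-anr_n^2/(4K^2)}.\tag{3.2}$$

## 4 A Lower Bound for All Priors

Call a model an *interval model* if it satisfies Assumption 3.2 and the following conditions:

- $\Theta=[0,2]$, and there are two inequalities, both convex in $\theta$.
- Every $\Theta(\phi)$ is a nondegenerate interval.
- Every $\phi$ has exponent $1/21$ with constant $20$.

By (3.1), the identified set in such a model is Hölder continuous in $\phi$.

**Theorem 4.1.** *Suppose Assumption 3.1(i)–(ii) holds, $d_\phi\ge2$, and $\Phi$ has nonempty interior. Let $r_n>0$.*

*(a) If $nr_n^2=o(\log n)$, there is an interval model with the following property. For every sequence of priors, there is $\phi_0\in\Phi$ such that*

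$$\liminf_{n\to\infty}\mathcal M_n\big(\phi_0,L\,\omega_{\phi_0}(r_n)\big)\le\tfrac12\qquad\text{for every }L>0.$$

*(b) If $nr_n^2=o(\log n/\log\log n)$, there is an interval model with the following property. For every sequence of priors, there is $\phi_0\in\Phi$, having some exponent $\gamma\in[1/4,1/3]$ with constant $20$, such that*

$$\liminf_{n\to\infty}\mathcal M_n\big(\phi_0,L\,r_n^\gamma\big)\le\tfrac12\qquad\text{for every }L>0.$$

The idea is to arrange parameter values as a circular staircase. At each step up, the identified interval becomes slightly longer and the required accuracy becomes finer. A draw from a lower step is therefore too inaccurate when the truth is on a higher one.

Most steps are so short that the data can hardly distinguish their ends. To keep more than half of the posterior off the lower steps, the prior must grow exponentially along the staircase. A few long steps close the circle. The posterior must resolve each of them, which limits how fast the prior can fall along them. With enough short steps, these requirements contradict each other.

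Within a polynomial range of accuracies there is room for order $\log n$ steps. In part (b), consecutive accuracies must differ by a power of $\log n$, which leaves room for order $\log n/\log\log n$ steps.

**Remark 4.1.** The model depends on $(r_n)$ but not on the priors. Its inequalities are Lipschitz but not smooth, and $\phi_0$ belongs to a fixed Cantor set. The theorem concerns the posterior distribution itself, and does not exclude good point estimators computed from it.

## 5 Sharpness of the Lower Bound

### 5.1 Matching upper bounds

**Theorem 5.1.** *Suppose Assumptions 3.1(i), 3.1(iii) and 3.2 hold. Each of the following statements holds for some sequence of finitely supported priors.*

*(a) Given $c>0$, the posterior concentrates at rate $\omega_{\phi_0}(c\sqrt{\log n/n})$ at every $\phi_0$.*

*(b) Given $r_n$ with $nr_n^2\log\log n/\log n\to\infty$, it concentrates at rate $r_n^\gamma$ at every $\phi_0$ with exponent $\gamma$, for all $\gamma\in(0,1]$.*

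*(c) It concentrates at rate $n^{-1/2}$ at every $\phi_0$ with exponent one.*

*(d) Given $r_n$ with $nr_n^2\to\infty$, we have $\liminf_n\inf_{\phi_0}\mathcal M_n(\phi_0,2\omega_{\phi_0}(r_n))\ge\frac12$.*

Part (a) removes H3 and keeps the logarithm. Part (c) does the reverse. Parts (a), (b) and (d) show that the thresholds and the constant in Theorem 4.1 cannot be improved.

**Remark 5.1.** The choice of prior matters in (c). Take $\Theta=\Phi=[-1,1]$, $\Psi=\phi\theta$, $X\sim N(\phi,1)$ and $\phi_0=0$. Every $\phi$ has exponent one, yet under the uniform prior $d_H(\Theta(\phi),\Theta(0))=1$ with posterior probability one. Liao and Simoni's Theorem 2 should therefore be read with the constant $C_\phi$ in H3 locally bounded. The sets in the covering argument of their Lemma C.2 need not be open.

### 5.2 A scalar identified parameter

**Theorem 5.2.** *Let $X\sim N(\phi,1)$, let $\Phi$ be a compact interval, and suppose Assumption 3.2 holds. If $nr_n^2\to\infty$, some sequence of priors satisfies $\inf_{\phi_0}\mathcal M_n(\phi_0,2\omega_{\phi_0}(r_n))\to1$.*

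Thus the condition $d_\phi\ge2$ cannot be dropped from Theorem 4.1.

## 6 Conclusion

Over Lipschitz moment inequality models with $d_\phi\ge2$, a posterior that adapts to an unknown error bound must in the worst case lose a factor $\log n$ in sample size, which the level-set estimator avoids. We leave open the boundary case $nr_n^2\asymp\log n/\log\log n$ for polynomial error bounds, and whether priors independent of $n$ can attain the upper bounds.

## Appendix A: Proofs for Section 4

### A.1 The circular staircase

**Lemma A.1.** *Under the hypotheses of Theorem 4.1, fix $\xi\in(0,1/6)$ and put $s=\xi/(2\sqrt b)$. There are an integer $J\ge1$ and a constant $A\ge1$, depending only on $a,b,\xi$, such that the following holds. For every $H\ge A$ there are points $z_1,\dots,z_m\in\mathbb R^{d_\phi}$, with $J+1<m\le AH^2$ and $\|z_i\|\le AH^2$, that have two properties.*

*(i) For $j\ne i$, $\|z_i-z_j\|\ge s_i$, where $s_i=H$ for $i\le J$ and $s_i=s$ for $i>J$.*

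*(ii) Fix $n$ and a point $\phi^*$. Let $B_i\subset\Phi$ be nonempty Borel sets on which $\|\sqrt n(\phi-\phi^*)-z_i\|\le s/4$. Put $G_i=B_i$ for $i\le J$ and $G_i=\bigcup_{j\ge i}B_j$ for $i>J$. Then for every prior there are $i$ and $\eta$ such that*

$$E_{\phi,\eta}P(G_i|D_n)\le\tfrac12+3\xi\qquad\text{for all }\phi\in B_i.$$

The proof uses the symmetry between the parameter and a posterior draw, as in Eaton (1992), and exponential weights in the manner of Agmon (1982).

*Proof.* **Step 1: the points.** Put $\alpha=a/128$. Choose $J$ and $\kappa\in(0,1]$ such that

$$2\alpha J^2>16b(J+2),\qquad2\sum_{l\ge1}\sinh(2\kappa sl)e^{-4\alpha s^2l^2}\le\xi/6.\tag{A.1}$$

Let $t_J=0$ and $t_i=2H+2s(i-J-1)$ for $i>J$. Let $m$ be the first index with $\kappa t_m\ge\alpha J^2H^2$. For large $H$ we have $m>J+1$, $m=O(H^2)$ and $\kappa t_m\le2\alpha J^2H^2$.

Place $z_1,\dots,z_m$ in order on a circle centered at the origin, of circumference $t_m+2JH$. The arc from $z_i$ to its cyclic successor has length $2H$ for $i\in\{m,1,\dots,J\}$, and length $2s$ otherwise.

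Let $\ell_{ij}$ be the length of the shorter arc between $z_i$ and $z_j$. Then $\ell_{ij}/2\le\|z_i-z_j\|\le\ell_{ij}$, which proves (i). Also $\|z_i\|=O(H^2)$, and

$$\ell_{ij}\ge\min\{|t_i-t_j|,\,2JH\}\qquad(J\le i,j\le m).\tag{A.2}$$

**Step 2: a symmetric matrix.** Suppose (ii) fails for a prior $\pi$. For fixed $\eta$, Pinsker's inequality shows that the laws of $D_n$ at two points of $B_i$ are within $\xi$ in total variation. Hence

$$E_{\phi,\eta}P(G_i|D_n)>\tfrac12+2\xi\qquad\text{for all }i,\ \eta\text{ and }\phi\in B_i.\tag{A.3}$$

Write $\pi_i=\pi(\phi\in B_i)$. Since $G_m=B_m$, (A.3) implies $\pi_m>0$. Let $\bar E$ denote expectation under the prior predictive law, and set

$$W_{ij}=\bar E\,[P(B_i|D_n)P(B_j|D_n)].$$

This matrix is symmetric. The $B_i$ are disjoint, so $\sum_jW_{ij}\le\pi_i$. If $\pi_i>0$, let $Q_i$ be the predictive law of $D_n$ given $\phi\in B_i$. Then $W_{ij}=\pi_iE_{Q_i}P(B_j|D_n)$.

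For $i\ne j$, the sets $B_i$ and $B_j$ are at least $\ell_{ij}/(4\sqrt n)$ apart. So $\hat\phi$ is at distance at least $\ell_{ij}/(8\sqrt n)$ from one of them. Let $\mathcal E$ be the event that this holds for $B_i$. Assumption 3.1(i) gives $\bar E[P(B_i|D_n)1_{\mathcal E}]\le2\pi_ie^{-2\alpha\ell_{ij}^2}$. By Cauchy–Schwarz, $\mathcal E$ contributes at most $\sqrt{2\pi_i\pi_j}\,e^{-\alpha\ell_{ij}^2}$ to $W_{ij}$. The same holds with $i$ and $j$ exchanged, so

$$W_{ij}\le3\sqrt{\pi_i\pi_j}\,e^{-\alpha\ell_{ij}^2}.\tag{A.4}$$

**Step 3: moving one step.** Suppose $\pi_i>0$, and let $i^+$ be the successor of $i$. In the mixture defining $Q_i$, replace $\phi$ by a fixed point of $B_{i^+}$ and keep $\eta$. Call the resulting law $Q_i'$. Let $q$ and $q'$ be the expectations of $P(G_{i^+}|D_n)$ under $Q_i$ and $Q_i'$. By (A.3), $q'\ge\frac12+2\xi$.

By joint convexity and Assumption 3.1(ii), $\mathrm{KL}(Q_i'\|Q_i)$ is at most $7bs^2$ for a short step and at most $7bH^2$ for a long step.

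For a short step, Pinsker's inequality gives $q\ge q'-\xi$. Thus

$$\sum_{j>i}W_{ij}\ge(\tfrac12+\xi)\pi_i,\qquad\sum_{j<i}W_{ij}\le(\tfrac12-\xi)\pi_i\qquad(J<i<m).\tag{A.5}$$

These inequalities also hold when $\pi_i=0$.

For a long step, apply the data processing inequality to the event that a posterior draw lies in $G_{i^+}$. This gives $q'\log(1/q)-\log2\le7bH^2$, so $q\ge\beta:=e^{-16bH^2}$. Therefore $\pi_1\ge W_{m1}\ge\beta\pi_m$. Repeating the argument along the long steps gives

$$\pi_J\ge\beta^J\pi_m,\qquad\sum_{j>J}W_{Jj}\ge\beta\pi_J.\tag{A.6}$$

**Step 4: the short steps force growth.** In this step all indices lie in $\{J+1,\dots,m\}$. Put $f_i=e^{-2\kappa t_i}$, $u_i=f_i\pi_i$ and $U=\sum_iu_i$. By (A.1) and (A.2), for large $H$ and every $i$,

$$\sum_{j\ne i}\sinh(\kappa|t_i-t_j|)e^{-\alpha\ell_{ij}^2}\le\xi/6+me^{-2\alpha J^2H^2}\le\xi/3.$$

For $i<j$ we have $f_i-f_j=2\sqrt{f_if_j}\sinh(\kappa(t_j-t_i))$. So (A.4) gives

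$$\sum_{i<j}(f_i-f_j)W_{ij}\le3\sum_{i<j}(u_i+u_j)\sinh(\kappa(t_j-t_i))e^{-\alpha\ell_{ij}^2}\le\xi U.$$

Combining this with (A.5) and the symmetry of $W$,

$$(\tfrac12+\xi)(U-u_m)\le\sum_{i<j}f_iW_{ij}\le\sum_{i<j}f_jW_{ij}+\xi U\le(\tfrac12-\xi)(U-u_m)+u_m+\xi U.$$

It follows that

$$U\le\frac2\xi u_m\le\frac2\xi e^{-2\alpha J^2H^2}\pi_m.\tag{A.7}$$

**Step 5: closing the circle.** For large $H$ and $j>J$, we have $\kappa t_j\le\alpha t_j^2$, since $t_j\ge2H$. We also have $\kappa t_j\le2\alpha J^2H^2$. Thus $\kappa t_j\le\alpha\ell_{Jj}^2$ by (A.2). Now (A.4) and (A.6) give

$$\beta\pi_J\le3\sqrt{\pi_J}\sum_{j>J}\sqrt{u_j}\,e^{\kappa t_j-\alpha\ell_{Jj}^2}\le3m\sqrt{\pi_JU}.$$

Hence $U\ge\beta^{J+2}\pi_m/(9m^2)$. Comparison with (A.7) yields

$$\exp\{(2\alpha J^2-16b(J+2))H^2\}\le18m^2/\xi.$$

By (A.1) and $m=O(H^2)$, this is false for large $H$. All thresholds on $H$ depended only on $a,b,\xi$. ∎

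### A.2 Proof of Theorem 4.1

We nest staircases at rapidly decreasing scales, treating (a) and (b) together. Increasing $r_n$ strengthens both conclusions, so we may assume $\sqrt n\,r_n\ge(\log n)^{1/4}$.

**Step 1: the scales.** Fix a closed ball in $\Phi$ with center $\phi^\circ$ and radius $\sigma_0\in(0,1/10]$. For $k\ge1$, let $\bar s_k,J_k,A_k$ be the constants $s,J,A$ of Lemma A.1 for $\xi_k=1/(k+6)$. Given a sample size $n_k$, put

$$\sigma_k=n_k^{-1/2},\qquad H_k=\frac{k\,r_{n_k}}{\sigma_k},\qquad\rho_k=\begin{cases}2k&\text{in (a)},\\2H_k/\bar s_k&\text{in (b)},\end{cases}\qquad\Delta_k=\frac{2\log\rho_k}{\log(1/\sigma_k)}.$$

Let $z_{k,i}$ and $s_{k,i}$, for $i\le m_k$, be the points and spacings given by the lemma for $H=H_k$. Choose $n_k$ recursively, so large that $H_k\ge A_k$ and

$$\sigma_k\le\sigma_{k-1}^{10},\qquad\max\{1/\bar s_k,\,A_kH_k^2\}\le\sigma_k^{-0.1},\qquad m_k\Delta_k\le\sigma_{k-1}^2.\tag{A.8}$$

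The last condition is where the thresholds enter. For fixed $k$ and $n=n_k\to\infty$,

$$m_k\Delta_k=O(nr_n^2\log\rho_k/\log n).$$

This tends to zero, because $\log\rho_k$ is constant in (a) and is $O(\log\log n)$ in (b).

**Step 2: positions and heights.** For each sequence $x=(x_k)$ with $x_k\in\{1,\dots,m_k\}$, define

$$p(x)=\phi^\circ+\sum_k\sigma_kz_{k,x_k},\qquad\lambda_k(x)=\tfrac12\sigma_ks_{k,x_k},\qquad\gamma_k(x)=\tfrac14+\sum_{l\le k}x_l\Delta_l,$$

$$e_k(x)=\lambda_k(x)^{\gamma_k(x)},\qquad g(x)=2-\sum_ke_k(x),\qquad w_x(\delta)=\delta+\sum_ke_k(x)\min\{1,\delta/\lambda_k(x)\}.$$

Let $\gamma(x)=\lim_k\gamma_k(x)$. We omit the argument $x$ when it is clear. By (A.8), for $k\ge0$,

$$\max\Big\{\gamma-\gamma_k,\ \sum_{l>k}\sigma_l\|z_{l,x_l}\|,\ \sum_{l>k}\sigma_l^{0.2}\Big\}\le2\sigma_k^2.\tag{A.9}$$

In particular $\gamma\in[1/4,1/3]$, and the points $p(x)$ form a compact subset of $\Phi$. For $k\ge1$ we have $\sigma_k\le10^{-10}$ and

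$$\sigma_k^{1.2}\le\lambda_k\le\sigma_k^{0.9},\qquad\sigma_k^{0.4}\le e_k\le\sigma_k^{0.2},\qquad\lambda_k^\gamma\le e_k\le2\lambda_k^\gamma.\tag{A.10}$$

So $\sum_{l>k}e_l\le2\sigma_k^2$ for $k\ge0$, and $1.98\le g\le2$.

Since $\lambda_{k+1}\le\lambda_k/2$, summing geometric series over $\lambda_k\le\delta$ and over $\lambda_k>\delta$ gives

$$w_x(\delta)\le\Big(1+\frac2{1-2^{-1/4}}+\frac2{1-2^{-2/3}}\Big)\delta^{\gamma(x)}\le20\,\delta^{\gamma(x)}\qquad(\delta\le1).\tag{A.11}$$

Suppose $x$ and $y$ first differ at position $k$. Lemma A.1(i) and (A.9) give $\|p(x)-p(y)\|\ge2\lambda_k(x)-4\sigma_k^2\ge\lambda_k(x)$. Hence

$$g(y)-g(x)\le\sum_{l\ge k}e_l(x)\le w_x(\|p(x)-p(y)\|).\tag{A.12}$$

If $y_k<x_k$, then $\lambda_k(y)\ge\lambda_k(x)$, so $e_k(y)\ge e_k(x)\lambda_k(x)^{-\Delta_k}\ge\rho_ke_k(x)$. If $y_k>x_k$, the same argument gives $e_k(y)\le e_k(x)/\rho_k$. Using $\rho_k\ge2$ and $2\sigma_k^2\le e_k(x)/4$, we obtain

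$$|g(y)-g(x)|\ge\begin{cases}e_k(x)/4&\text{in either case},\\\rho_ke_k(x)/4&\text{if }y_k<x_k.\end{cases}\tag{A.13}$$

**Step 3: the inequalities.** Let $v(\phi)=\min\{1,\inf_x\|\phi-p(x)\|\}$. On $\Theta=[0,2]$ define

$$\Psi_1(\theta,\phi)=v(\phi)\big(v(\phi)^{1/20}-\theta\big),\qquad\Psi_2(\theta,\phi)=\sup_x\big\{w_x^{-1}\big((\theta-g(x))_+\big)-\|\phi-p(x)\|\big\}.$$

Each $w_x$ is a concave bijection of $[0,\infty)$ with slopes at least one. Its inverse is therefore increasing, convex and 1-Lipschitz. Thus $\Psi_1$ and $\Psi_2$ are convex in $\theta$ and jointly Lipschitz. The identified set is

$$\Theta(\phi)=\big[v(\phi)^{1/20},\ \min\{2,\bar g(\phi)\}\big],\qquad\bar g(\phi)=\inf_x\{g(x)+w_x(\|\phi-p(x)\|)\},$$

and it contains $[1,1.98]$. The formula for $\bar g$ is a variant of McShane's (1934) extension. By (A.12), $\bar g(p(x))=g(x)$. By subadditivity of $w_x$ and (A.11),

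$$|\bar g(\phi)-\bar g(\phi')|\le20\|\phi-\phi'\|^{1/4}\qquad\text{if }\|\phi-\phi'\|\le1.\tag{A.14}$$

Relaxing the inequalities by $\delta\le1$ raises the upper endpoint by at most $20\delta^{1/4}$. It lowers the lower endpoint by at most $\min\{\delta/v,v^{1/20}\}\le\delta^{1/21}$. So this is an interval model. Moreover,

$$\Theta(p(x))=[0,g(x)],\qquad\omega_{p(x)}(\delta)\le w_x(\delta).$$

By (A.11), $p(x)$ has exponent $\gamma(x)$ with constant $20$.

**Step 4: the true parameter.** Fix a sequence of priors, and suppose $x_1,\dots,x_{k-1}$ have been chosen. Let $B_{k,i}$ consist of the points of $\Phi$ within distance $\sigma_k^4$ of

$$\{p(y):y_l=x_l\text{ for }l<k,\ y_k=i\}.$$

Since $2\sigma_k+\sigma_k^3\le\bar s_k/4$, Lemma A.1(ii) applies with $n=n_k$ and $\phi^*=\phi^\circ+\sum_{l<k}\sigma_lz_{l,x_l}$. Let $x_k$ and $\eta_k$ be the index and the nuisance value that it provides for $\pi_{n_k}$. Let $G^{(k)}$ be the corresponding set $G_{x_k}$.

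This defines a sequence $x$. The point $\phi_0=p(x)$ belongs to every $B_{k,x_k}$, so

$$E_{\phi_0,\eta_k}P(G^{(k)}|D_{n_k})\le\tfrac12+3\xi_k\qquad\text{for all }k.\tag{A.15}$$

**Step 5: accurate draws lie in $G^{(k)}$.** Write $r=r_{n_k}$, so that $r\le\sigma_k^{0.9}$. Let $\tau_k=\omega_{\phi_0}(r)$ in (a), and $\tau_k=r^{\gamma(x)}$ in (b). In both cases $\tau_k\le20\sigma_k^{0.225}$. We claim that, as $k\to\infty$,

$$\tau_k=o(e_k)\ \text{ when }x_k\le J_k,\qquad\tau_k=o(\rho_ke_k)\ \text{ when }x_k>J_k.\tag{A.16}$$

When $x_k\le J_k$, we have $r/\lambda_k=2/k$. In (a), the bound $1+\sum_{l<k}e_l/\lambda_l\le3/\sigma_{k-1}\le3\sigma_k^{-0.1}$ gives

$$\tau_k\le w_x(r)\le e_k\min\{1,r/\lambda_k\}+5\sigma_k^{0.8}.$$

Since $\sigma_k^{0.8}=o(e_k)$ and $\rho_k\to\infty$, (A.16) follows. In (b), $\tau_k\le(r/\lambda_k)^\gamma e_k$, and $r/\lambda_k=\rho_k/k$ when $x_k>J_k$. Since $\gamma\in[1/4,1/3]$, (A.16) follows again.

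Fix $L$, and suppose $d_H(\Theta(\phi),\Theta(\phi_0))\le L\tau_k$. For large $k$ we have $L\tau_k\le\sigma_k^{0.2}$. Comparing lower endpoints then gives a sequence $y$ with $\|\phi-p(y)\|\le\sigma_k^4$. Comparing upper endpoints and using (A.14) gives

$$|g(y)-g(x)|\le L\tau_k+20\sigma_k.$$

If $y$ first differed from $x$ before position $k$, the left side would be at least $\sigma_{k-1}^{0.4}/4\ge\sigma_k^{0.04}/4$, by (A.13). This is impossible for large $k$.

Since $\sigma_k=o(e_k)$, (A.13) and (A.16) now force $y_k=x_k$ when $x_k\le J_k$, and $y_k\ge x_k$ otherwise. Thus $\phi\in G^{(k)}$ for all $k$ beyond a threshold that does not depend on $\phi$.

By (A.15), $\mathcal M_{n_k}(\phi_0,L\tau_k)\le\frac12+3\xi_k$ for all large $k$. Since $\xi_k\to0$, both parts follow. ∎

## Appendix B: Proofs for Section 5

### B.1 Two lemmas

Müller and Norets (2016) obtain priors with frequentist guarantees from a fixed point theorem. We use the same device, with the map of Nash (1951).

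**Lemma B.1.** *Consider finitely many laws for $D_n$, bounded statistics $\ell_{ij}\ge0$, and constants $c_i\ge0$. For a prior $\pi$ with positive entries, put $R_i(\pi)=E_i\sum_j\ell_{ij}P(j|D_n)$. Suppose $\sum_i\pi_iR_i(\pi)\le\sum_i\pi_ic_i$ for every such $\pi$. Then, for each $\epsilon>0$, some $\pi$ satisfies $R_i(\pi)\le c_i+\epsilon$ for all $i$.*

*Proof.* Take $t>0$ with $t\sum_ic_i\le\epsilon$. For $\mu$ in the closed simplex, let $\pi_i\propto\mu_i+t$ and $y_i(\mu)=R_i(\pi)-c_i-\epsilon$. Then $y$ is continuous and $\sum_i\mu_iy_i\le0$.

Put $S=\sum_i(y_i)_+$. By Brouwer's theorem, the map $\mu\mapsto(\mu+y_+)/(1+S)$ has a fixed point. At that point $y_+=S\mu$, so $\sum_i(y_i)_+^2=S\sum_i\mu_iy_i\le0$. ∎

By Assumption 3.1(iii), $\Phi\times\mathcal P$ can be split into finitely many *cells* within which the laws of $D_n$ differ by at most $1/n$ in total variation.

**Lemma B.2.** *Under Assumption 3.1(i) and (iii), for every $n$ and every $h:\Phi\to[0,\infty]$, there is a finitely supported prior with the following property. If $h(\phi_0)<\infty$, $\eta\in\mathcal P$ and $T>0$, then under $(\phi_0,\eta)$ the event*

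$$h(\phi)+\tfrac a2n\|\phi-\phi_0\|^2\le h(\phi_0)+T\tag{B.1}$$

*has expected posterior probability at least $1-11e^{-T/2}-1/n$.*

*Proof.* We may assume $h$ is not identically infinite. In each cell where $h$ takes a finite value, select $(\phi_i,\eta_i)$ with $h(\phi_i)$ within one of its infimum over the cell. Put $\ell_{ij}=\exp\{h(\phi_j)+an\|\hat\phi-\phi_j\|^2\}$, which does not depend on $i$. Then

$$\sum_i\pi_iR_i(\pi)=\sum_j\pi_jE_j\ell_{jj}\le2\sum_j\pi_je^{h(\phi_j)}.$$

Lemma B.1 gives a prior with $R_i\le3e^{h(\phi_i)}$ for all $i$. For the cell containing $(\phi_0,\eta)$, this is at most $9e^{h(\phi_0)}$.

Markov's inequality and the total variation bound show that $h(\phi)+an\|\hat\phi-\phi\|^2\le h(\phi_0)+T/2$, except with probability at most $9e^{-T/2}+1/n$. Also $an\|\hat\phi-\phi_0\|^2\le T/2$, except with probability at most $2e^{-T/2}$. Together these imply (B.1). ∎

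### B.2 Proof of Theorem 5.1

Write $\delta=K\|\phi-\phi_0\|$. For (a)–(c), Lemma B.2 and (3.1) reduce the proof to choosing $h$ and bounding $\omega_\phi(\delta)$ and $\omega_{\phi_0}(\delta)$ on the event (B.1), for fixed $T$ and large $n$.

(a) Put $r_n=c\sqrt{\log n/n}$, $\kappa=ac^2/(4K^2)$ and $h(\phi)=\kappa\log(\omega_\phi(r_n)/r_n)$. For large $n$, $0\le h\le\kappa\log n$. So (B.1) gives $\delta\le r_n$ and $\omega_\phi(r_n)\le e^{T/\kappa}\omega_{\phi_0}(r_n)$.

(b) Decreasing $r_n$ if necessary, assume $nr_n^2\le\log n$. Put $b_n=\min\{1/4,a/(4K^2)\}\,nr_n^2$. Let $h(\phi)$ be the infimum of $\log C+b_n(1-\gamma)$ over the pairs for which $\phi$ has exponent $\gamma$ with constant $C$.

Let $(C_0,\gamma_0)$ be such a pair for $\phi_0$. On (B.1), some pair $(C,\gamma)$ for $\phi$ satisfies

$$\log C+b_n(\gamma_0-\gamma)+\tfrac a2n\|\phi-\phi_0\|^2\le T':=T+1+\log C_0.$$

Hence $\delta\le r_n$ for large $n$, and $\omega_{\phi_0}(\delta)\le C_0r_n^{\gamma_0}$. If $\gamma\ge\gamma_0$, then, since $e^{b_n}r_n\le1$ for large $n$,

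$$\omega_\phi(\delta)\le e^{T'}r_n^{\gamma_0}(e^{b_n}r_n)^{\gamma-\gamma_0}\le e^{T'}r_n^{\gamma_0}.$$

If $\gamma<\gamma_0$, then $C\le e^{T'}$, $\gamma_0-\gamma\le T'/b_n$ and $\delta=O(n^{-1/2})$. Therefore

$$\omega_\phi(\delta)=O\big(n^{-\gamma_0/2}e^{T'\log n/(2b_n)}\big)\le n^{-\gamma_0/2}(\log n)^{o(1)}=o(r_n^{\gamma_0}).$$

(c) Put $C_\phi=\sup_{0<t\le1}\omega_\phi(t)/t$ and $h(\phi)=\log C_\phi$. Then (B.1) gives $C_\phi\le e^TC_{\phi_0}$ and $\delta=O(n^{-1/2})$.

(d) In each cell select $(\phi_i,\eta_i)$ so that $\omega_i:=\omega_{\phi_i}(r_n)$ is at most twice its infimum over the cell. Put

$$\ell_{ij}=1\{\omega_j>\omega_i\}+1\{K\|\hat\phi-\phi_j\|>r_n/2\},\qquad\beta_n=2e^{-anr_n^2/(4K^2)}.$$

Under any prior, the parameter and a posterior draw are exchangeable. Hence $\sum_i\pi_iR_i(\pi)\le\frac12+\beta_n$. Apply Lemma B.1 with $\epsilon=1/n$.

Under any $(\phi_0,\eta)$, with probability at least $\frac12-2\beta_n-2/n$, a posterior draw then satisfies $\delta\le r_n$ and $\omega_\phi(r_n)\le2\omega_{\phi_0}(r_n)$. Now use (3.1). ∎

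### B.3 Proof of Theorem 5.2

Let $h(\phi)=\lfloor\log_2\omega_\phi(r_n)\rfloor$, which takes finitely many values. Measure $\phi$ in units of $n^{-1/2}$, so that the sample mean becomes $Y\sim N(\phi_0,1)$. Put $R=\sqrt n\,r_n/(3K)$. Then $R\to\infty$, and we assume $R\ge1$.

Repeatedly select a minimizer of $h$ among the points of $\Phi$ at distance at least one from all earlier selections. This produces a finite 1-separated set $S$. Every $\phi_0\in\Phi$ is within distance one of a point of $S$ at which $h$ is at most $h(\phi_0)$.

For $t$ within distance $R$ of $\Phi$, let $y(t)$ be the leftmost minimizer of $h$ on $S\cap[t-2R,t+2R]$. This function is nondecreasing. Indeed, if $t<t'$ and $y(t')<y(t)$, both points would lie in both windows, and one of the two choices would violate the selection rule.

Let $y_1<\dots<y_N$ be the values of $y$, and let $t_j$ be the point at which it passes from $y_j$ to $y_{j+1}$. Define a prior on these values by

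$$\log(\pi_{j+1}/\pi_j)=(y_{j+1}-y_j)\big(\tfrac12(y_j+y_{j+1})-t_j\big).$$

The posterior odds of $y_{j+1}$ against $y_j$ are then $\exp\{(y_{j+1}-y_j)(Y-t_j)\}$.

Consider the block of values $\{y(t):|t-\phi_0|\le R\}$. Each is within $3R$ of $\phi_0$ and has $h\le h(\phi_0)$. By (3.1), its identified set is within $2\omega_{\phi_0}(r_n)$ of $\Theta(\phi_0)$.

When $|Y-\phi_0|\le R/2$, the posterior mass falls by a factor of at least $e^{R/2}$ at each step away from this block. The expected posterior mass outside the block is therefore at most

$$\Pr(|N(0,1)|>R/2)+2\sum_{l\ge1}e^{-lR/2}.$$

This bound does not depend on $\phi_0$ and tends to zero. ∎
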